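# Estimation Lower Bounds for the Group Lasso and the Group Nonnegative Garrote

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhang (2009) bound the squared $\ell_2$-error of the group Lasso by a multiple of $\sigma^2sd\log(pd)/n$, for $s$ active groups among $p$ groups of size $d$, and then apply a nonnegative garrote. We study how far this procedure can be improved by changing the group norms, the tuning parameter or the garrote. For $\phi\le1/8$, $p\ge n^2$ and $n\gtrsim sd\log p/\phi$, we construct random designs with sparse eigenvalues at least $\phi$ and largest within-group eigenvalue $\Lambda$. For suitable strong signals with $s\ge2$, the error on these designs is at least of order $\sigma^2s(d+\Lambda\log p)/(n\phi^2)$, which matches the upper bound in every parameter. The bound holds for any sum of groupwise norms fixed before the design is drawn. It holds simultaneously for all tuning parameters and, if $d\ge2$, for all nonnegative rescalings of the fitted groups. Thus, without an upper eigenvalue condition, none of these estimators improves on the product $d\log p$. Even on well-conditioned designs, the group garrote cannot remove the factor $\log p$.

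## 1 Introduction

The group Lasso (Yuan and Lin, 2006) is a standard estimator for regression with grouped variables. Building on Meinshausen and Yu (2009), Liu and Zhang (2009) studied it under sparse eigenvalue conditions, with standardized columns and a group size $d$ that may grow. Their rate, $\sigma^2sd\log(pd)/n$, is the one the Lasso obtains by ignoring the groups. Huang and Zhang (2010) and Lounici et al. (2011) later replaced the product $d\log p$ by the sum $d+\log p$, provided the Gram matrix of each group has bounded eigenvalues.

Variables are often grouped because they are correlated, and then the largest within-group eigenvalue $\Lambda$ can be of order $d$. The known upper bounds return to the product in this case. There are three natural remedies. One can tune the penalty more carefully. One can change the norm on each group, for instance by standardizing it (Simon and Tibshirani, 2012). One can also correct the shrinkage with a nonnegative garrote, as Liu and Zhang do in their second step.

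We show that in the worst case these remedies, even combined, gain only a constant factor. Theorem 1 gives the lower bound $c\sigma^2s(d+\Lambda\log p)/(n\phi^2)$, where $\phi\le1/8$ bounds the sparse eigenvalues from below. It assumes $p\ge n^2$, $n\gtrsim sd\log p/\phi$ and a sufficiently strong signal. The norms may use the Gram matrix of each group and the covariance of the design, but not its random orientation. The tuning parameter and, for $d\ge2$, the garrote multipliers may be chosen with knowledge of the true coefficients. Corollary 1 deduces that the product rate is sharp when only a lower sparse eigenvalue is assumed. Corollary 2 separates the group garrote from least squares refitting. Theorem 2 gives a version, without the garrote, for norms and tuning parameters that depend on the entire design.

The closest earlier lower bounds concern prediction. Zhang et al. (2017) treat coordinate-separable penalties and all tuning parameters. Under a restricted eigenvalue $\gamma$ they obtain the order $\sigma^2s/(\gamma n)$, and they point out that a logarithm is missing. Our use of nearly collinear pairs follows their construction. Bellec (2018) introduced the large-signal viewpoint that we adopt, and he and van de Geer (2018) relate the prediction error of the Lasso to its compatibility constant. For prediction, a small tuning parameter fails because it fits the noise. That argument is not enough here: when $p\gg n$ the noise can be fitted by small spurious coefficients, which a garrote can then delete. We show instead that the *directions* of the active groups stay biased all the way to interpolation. Shrinkage that persists at interpolation is familiar from proportional asymptotics (Bayati and Montanari, 2012), where Celentano and Montanari (2022) prove other barriers for convex penalties. For ungrouped variables, Zhang et al. (2008) give conditions under which the garrote is as efficient as least squares on the true support.

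## 2 The Group Lasso and Separable Norms

We observe
$$Y=X\beta+\epsilon=\sum_{j=1}^pX_j\beta_j+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0,$$
where each $X_j$ is $n\times d$ and $\beta$ has at most $s$ nonzero groups. All $m=pd$ columns have squared length $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_{2,1}=\sum_j\|v_j\|$. Let $\phi_{\min}(q)$ be the minimum of $\|Xv\|^2/n$ over unit vectors with at most $q$ nonzero entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1** *A separable norm is a function $h(v)=\sum_jh_j(v_j)$, where each $h_j$ is a norm on $\mathbf R^d$. For $\lambda>0$, let*
$$\widehat\beta^\lambda\in\arg\min_v\ \tfrac12\|Y-Xv\|^2+\lambda h(v).\tag{1}$$
*The best errors before and after a garrote are the random variables*
$$\mathcal E_h(\beta)=\inf\|\widehat\beta^\lambda-\beta\|^2,\qquad \mathcal E_h^{\rm NG}(\beta)=\inf\sum_{j=1}^p\|\alpha_j\widehat\beta_j^\lambda-\beta_j\|^2 .$$
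*The infima run over all $\lambda>0$, all minimizers in (1) and all $\alpha\in[0,\infty)^p$.*

Clearly $\mathcal E_h^{\rm NG}\le\mathcal E_h$. The class contains the weighted Lasso, the group Lasso with arbitrary weights, the standardized group Lasso, and sums of these such as the sparse group Lasso.

**Assumption 1** *We have $\max_j\|X_j^TX_j/n\|\le\Lambda$ and $\phi_{\min}(q)\ge\phi>0$, where $q=\lceil64sd/\phi\rceil+1$.*

The first condition is automatic for $\Lambda=d$. Throughout, put
$$L=d+\Lambda\log p .$$
The following upper bound is our benchmark and is not new. It combines the argument of Lounici et al. (2011) with Maurey's sampling method, as used by Oliveira (2016).

**Proposition 1** *Under Assumption 1, take $h=\|\cdot\|_{2,1}$ and $\lambda=2\sigma\sqrt n(\sqrt d+2\sqrt{\Lambda\log p})$. With probability at least $1-1/p$, every solution of (1) satisfies*
$$\|\widehat\beta^\lambda-\beta\|^2\le80\,\frac{\sigma^2sL}{n\phi^2}.$$

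**Proof:** By Gaussian concentration, $\max_j\|X_j^T\epsilon\|\le\lambda/2$ with the stated probability. Let $\Delta=\widehat\beta^\lambda-\beta\neq0$ and let $S$ index the active groups. The optimality conditions give
$$\|X\Delta\|^2\le\tfrac\lambda2\big(3\|\Delta_S\|_{2,1}-\|\Delta_{S^c}\|_{2,1}\big),$$
so $\|\Delta\|_1\le4\sqrt{sd}\,\|\Delta\|$. Draw $q$ independent coordinates $i$ with probabilities $|\Delta_i|/\|\Delta\|_1$. Let $\bar\Delta$ be the average of the corresponding basis vectors, each multiplied by $\|\Delta\|_1\operatorname{sign}\Delta_i$. With $B=X^TX/n-\phi I$,
$$0\le\mathbf E\,\bar\Delta^TB\bar\Delta\le(1-1/q)\Delta^TB\Delta+\|\Delta\|_1^2/q .$$
Hence $\frac34n\phi\|\Delta\|^2\le\|X\Delta\|^2\le\frac32\lambda\sqrt s\,\|\Delta\|$. Finally, $\lambda^2\le20\sigma^2nL$. Q.E.D.

**Remark 1** *Corollary 1 of Liu and Zhang (2009) also assumes that the largest sparse eigenvalue of order $(s+n)d$ is bounded. When $p\ge n$, any $nd$ columns have a normalized Gram matrix of trace $nd$ and rank at most $n$, so this eigenvalue is at least $d$. For growing groups the condition must therefore be weakened or dropped. Assumption 1 covers both choices, through bounded $\Lambda$ and $\Lambda=d$.*

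## 3 An $\ell_2$ Lower Bound

The main result is Theorem 1, and Corollary 1 specializes it to the product rate. In our designs, each group $k\le p/2$ is correlated with one partner, $k'=k+p/2$.

**Definition 2 (Paired design)** *Let $p$ be even and $0<\phi\le1/8$. Let $\Psi\succeq I_d/2$ be a correlation matrix with $\|\Psi\|=\Lambda$. Set*
$$\Sigma=\begin{pmatrix}\Psi&\Psi-2\phi I\\ \Psi-2\phi I&\Psi\end{pmatrix},\qquad (X_k,X_{k'})=\sqrt n\,Q_k\Sigma^{1/2},$$
*where $Q_1,\dots,Q_{p/2}$ are independent, uniformly distributed $n\times2d$ matrices with orthonormal columns.*

The matrix $\Sigma$ acts as $2\phi I$ on vectors $(v,-v)$ and as $2\Psi-2\phi I\succeq\frac34I$ on vectors $(v,v)$. Thus $2\phi I\preceq\Sigma\preceq2\Lambda I$. Every group has $X_j^TX_j=n\Psi$ exactly. In particular, the standardized norm $v\mapsto\|X_jv\|$ does not depend on the $Q_k$.

**Theorem 1 (Lower bound in $\ell_2$-norm)** *There are absolute constants $c,C_0>0$ with the following property. Let $X$ be a paired design, let $s\ge2$ be even, and suppose*
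$$p\ge n^2,\qquad n\ge C_0\,sd\log p/\phi.\tag{2}$$
*Let $h$ be any separable norm that does not depend on the $Q_k$. With probability at least $0.9$, $X$ satisfies Assumption 1 and there is a vector $x$ with $s$ nonzero groups such that, for all sufficiently large $M$,*
$$\mathbf P_\epsilon\Big(\mathcal E_h(Mx)\ge c\,\frac{\sigma^2s(d+\Lambda\log p)}{n\phi^2}\Big)\ge0.9 .$$
*If $d\ge2$, the same holds with $\mathcal E_h^{\rm NG}$ in place of $\mathcal E_h$.*

**Proof:** We study the scaled residual $(Y-X\widehat\beta^\lambda)/\lambda$. The inactive groups confine it to a small ball, whatever $\lambda$ is. The active groups force it to have a prescribed correlation with certain random directions. We show that this correlation requires a large estimation error in those directions.

By (2), taking $C_0$ large makes $n$, $p$ and $L$ exceed any given absolute constant. The first lemma collects the properties of the design.

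**Lemma 1** *Under (2), with probability at least $0.99$ the following hold.*

*(a) $X$ satisfies Assumption 1.*

*(b) For every union $S$ of $s/2$ pairs, $G=(X_S^TX_S)^{-1}$ exists, and it and its $d\times d$ blocks satisfy*
$$\|G\|\le\frac1{n\phi},\qquad G_{jj}\succeq\frac{I}{5n\phi},\qquad\|G_{k'k}v\|\ge\frac{\|v\|}{9n\phi}\quad(v\in\mathbf R^d).$$

*(c) For every $z\in\mathbf R^n$, more than $s$ indices $k\le p/2$ have $\|X_k^Tz\|\ge\sqrt L\,\|z\|/10$.*

*(d) If $v$ has at most $2n$ nonzero groups, then $\|Xv\|^2\le Cn\Lambda(d+\log p)\|v\|^2$.*

**Proof:** Order the columns by pairs, so that $X=\sqrt n\,Q\bar\Sigma^{1/2}$ with $Q=(Q_1,\dots,Q_{p/2})$ and $\bar\Sigma=I\otimes\Sigma$. For a fixed unit vector $\theta$, we have $Q\theta=\sum_k\|\theta_k\|\xi_k$ with independent uniform unit vectors $\xi_k$. Its norm is a 1-Lipschitz function of $(\xi_k)$ with second moment one. Concentration on products of spheres (Ledoux, 2001) gives
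$$\mathbf P\big(\big|\|Q\theta\|-1\big|\ge t\big)\le Ce^{-cnt^2},\qquad t>0.\tag{3}$$
Apply (3) with $t=1/50$ to $1/4$-nets of the unit spheres in the images under $\bar\Sigma^{1/2}$ of the $q$-dimensional coordinate subspaces. There are at most $(9m)^q$ net points. By (2), except with probability $Ce^{-cn}$,
$$0.9\,v^T\bar\Sigma v\le\|Xv\|^2/n\le1.1\,v^T\bar\Sigma v\quad\text{for all $q$-sparse }v.\tag{4}$$
This proves (a).

For (b), (4) gives $\bar\Sigma_S^{-1}/1.1\preceq nG\preceq\bar\Sigma_S^{-1}/0.9$, and hence $\|nG-\bar\Sigma_S^{-1}\|\le1/(18\phi)$. The diagonal and off-diagonal blocks of $\Sigma^{-1}$ are
$$\tfrac12\big[(2\Psi-2\phi I)^{-1}\pm(2\phi)^{-1}I\big].$$
The former are at least $I/(4\phi)$. The latter have singular values at least $\frac12(\frac1{2\phi}-\frac43)\ge\frac1{6\phi}$. The three bounds follow.

For (d), apply (3) with $t=C\sqrt{d+\log p}$ to $1/2$-nets of the unit vectors supported on $2n$ pairs. These nets have at most $p^{2n}5^{4nd}$ points in total. Then use $\|\Sigma\|\le2\Lambda$.

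For (c), fix a unit vector $z$. Then $\|X_k^Tz\|^2$ is distributed as $n\sum_{i\le d}\psi_i\zeta_i^2/\|\zeta\|^2$, where $\zeta\sim\mathcal N(0,I_n)$ and $\Lambda=\psi_1\ge\dots\ge\psi_d\ge1/2$ are the eigenvalues of $\Psi$. The event $\frac14\log p\le\zeta_1^2\le\log p$ has probability at least $3p^{-1/4}$ for large $p$. Independently, with probability at least $1/3$,
$$\sum_{2\le i\le d}\zeta_i^2\ge\frac{d-1}4\qquad\text{and}\qquad\sum_{2\le i\le n}\zeta_i^2\le2n .$$
On both events, $\|\zeta\|^2\le3n$ and $\|X_k^Tz\|^2\ge L/24$. By Chernoff's bound, at least $p^{3/4}/4>s$ indices have $\|X_k^Tz\|\ge\sqrt L/5$, except with probability $\exp(-p^{3/4}/16)$. Since $p^{3/4}\ge n^{3/2}$, we can take a union bound over a $(10\sqrt n)^{-1}$-net of the sphere, which has at most $(30\sqrt n)^n$ points. The bound $\|X_k\|\le\sqrt{nL}$ then gives (c) for all $z$. Q.E.D.

The next lemma limits how well a projection can align with a weak signal in a random direction. It treats all tuning parameters at once.

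**Lemma 2** *Let $N\ge4$, let $e$ be uniform on the unit sphere of $\mathbf R^N$, and let $\epsilon\sim\mathcal N(0,\sigma^2I_N)$ be independent of $e$. Fix $t\ge0$ and a nonempty closed convex set $K_1\subset\{z:\|z\|\le U\}$. If $w_\lambda$ is the projection of $(\epsilon+te)/\lambda$ onto $K_1$, then*
$$\mathbf E\sup_{\lambda>0}|\langle e,w_\lambda\rangle|\le\frac{U(3+t/\sigma)}{\sqrt{N-3}} .$$

**Proof:** Put $y=\epsilon+te$. For $\mu<\lambda$, add the projection inequalities
$$\langle y-\lambda w_\lambda,w_\mu-w_\lambda\rangle\le0,\qquad\langle y-\mu w_\mu,w_\lambda-w_\mu\rangle\le0 .$$
This gives $\mu\|w_\mu-w_\lambda\|^2\le(\lambda-\mu)\langle w_\lambda,w_\mu-w_\lambda\rangle$. The last inner product is therefore nonnegative, and
$$\|w_\mu-w_\lambda\|^2\le\|w_\mu\|^2-\|w_\lambda\|^2.\tag{5}$$
The inequality remains true if we adjoin the point $w_\infty=0$.

Condition on $y$, and let $\zeta$ be standard Gaussian in $y^\perp$. By (5), the increments of $\langle\zeta,w_\lambda\rangle$ have variances at most those of a Brownian motion at the times $\|w_\lambda\|^2\in[0,U^2]$. The Sudakov–Fernique inequality states that such domination between centered Gaussian processes orders their expected suprema (Vershynin, 2018, Theorem 7.2.11). The expected maximum of Brownian motion on $[0,U^2]$ is at most $U$, so $\mathbf E_\zeta\sup_\lambda|\langle\zeta,w_\lambda\rangle|\le2U$.

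Split $e=e_\parallel+e_\perp$ along $y$ and $y^\perp$. The joint law of $(e,y)$ is rotation invariant, so given $y$ the direction of $e_\perp$ is uniform in $y^\perp$. Its contribution to the expected supremum is at most $2U/\mathbf E\|\zeta\|\le2U/\sqrt{N-2}$. Also,
$$\|e_\parallel\|=\frac{|t+\langle e,\epsilon\rangle|}{\|y\|}\le\frac{t+|\langle e,\epsilon\rangle|}{\|\epsilon-\langle e,\epsilon\rangle e\|}.$$
The numerator and denominator on the right are independent, and the denominator is $\sigma\chi_{N-1}$. Hence $\mathbf E\|e_\parallel\|\le(1+t/\sigma)/\sqrt{N-3}$. Since $\|w_\lambda\|\le U$, the lemma follows. Q.E.D.

We now connect such projections with the estimator. Fix a design and a set $S$ of $s$ groups for which $G=(X_S^TX_S)^{-1}$ exists. Suppose that the closed convex set
$$K=\{z\in\mathbf R^n:X_j^Tz\in\partial h_j(0)\text{ for all }j\notin S\}$$
is bounded. Let $x$ have support $S$, with $h_j$ differentiable at $x_j$ for $j\in S$. Put $g=(\nabla h_j(x_j))_{j\in S}$ and $a=X_SGg$, so that $X_S^Ta=g$. For a unit vector $b\in\mathbf R^{sd}$, define
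$$\omega=\sqrt{b^TGb},\qquad e=\frac{X_SGb}{\omega},\qquad A=\langle e,a\rangle=\frac{b^TGg}\omega,\qquad W=\{X_Sv:v\perp b\}.$$
Then $\|e\|=1$ and $\langle e,X_Sv\rangle=\langle b,v\rangle/\omega$. The column space of $X_S$ is thus the orthogonal sum of $W$ and $\mathbf Re$. Finally, let
$$K_0=\{z\in K:z-a\perp W\}.$$
If $K_0$ is nonempty, let $w_\lambda$ be the projection of $(\epsilon+te)/\lambda$ onto it.

**Lemma 3** *Fix $\epsilon$ and $t\ge0$. Consider a sequence of triples $(M,\lambda,\widehat\beta)$, where $M>0$ and $\widehat\beta$ solves (1) for $Y=MXx+\epsilon$. Suppose $\widehat\beta_j/\|\widehat\beta_j\|\to x_j/\|x_j\|$ for all $j\in S$. Then $K_0$ is nonempty. If also $\limsup\langle e,w_\lambda\rangle<A$ along the sequence, then $\Delta=\widehat\beta-Mx$ satisfies*
$$-\langle b,\Delta_S\rangle/\omega\ \ge\ t+\lambda\big(A-\langle e,w_\lambda\rangle\big)-(1+\lambda)\,o(1).\tag{6}$$
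*In particular, $\liminf|\langle b,\Delta_S\rangle|\ge\omega t$.*

**Proof:** Let $u=(Y-X\widehat\beta)/\lambda=(\epsilon-X\Delta)/\lambda$. The optimality conditions are
$$X_j^Tu\in\partial h_j(\widehat\beta_j)\subset\partial h_j(0),\qquad j=1,\dots,p.\tag{7}$$
Thus $u\in K$. The subdifferential of a norm is bounded, has a closed graph and depends only on the direction of its argument. Therefore $X_S^Tu\to g$. Since $K$ is compact, $K_0$ is nonempty, $\operatorname{dist}(u,K_0)\to0$ and $\langle e,u\rangle\to A$.

Write $w=w_\lambda$, $\kappa=A-\langle e,w\rangle$ and $\tau=-\langle b,\Delta_S\rangle/\omega$. For $j\notin S$,
$$\langle X_j\Delta_j,u\rangle=h_j(\widehat\beta_j)\ge\langle X_j\Delta_j,w\rangle .$$
On $S$, monotonicity of the subdifferential gives $\langle X_S\Delta_S,u-a\rangle\ge0$. Since $a-w\perp W$, we obtain
$$\langle\epsilon-\lambda u,u-w\rangle=\langle X\Delta,u-w\rangle\ge\langle X_S\Delta_S,a-w\rangle=-\tau\kappa .$$
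The projection inequality for $w$, tested at the point of $K_0$ nearest to $u$, gives
$$\langle\epsilon+te-\lambda w,u-w\rangle\le(1+\lambda)\,o(1).$$
Subtracting the first of these two inequalities from the second,
$$t\langle e,u-w\rangle+\lambda\|u-w\|^2\le\tau\kappa+(1+\lambda)\,o(1).$$
Here $\|u-w\|\ge\langle e,u-w\rangle=\kappa+o(1)$, and $\kappa$ is eventually bounded away from zero and infinity. Division by $\kappa$ gives (6). The last claim follows because $\lambda(\kappa-o(1))\ge0$ eventually. Q.E.D.

We return to the theorem.

*Choice of the support.* Let $\ell_j=\max_{\|v\|=1}h_j(v)$. Every element of $\partial h_j(0)$ has length at most $\ell_j$. Let $T$ consist of $s/2$ indices $k\le p/2$ with the largest values of $\ell_k$, and put $\ell=\min_{k\in T}\ell_k$. Let $S$ consist of $T$ and its partners. These sets are deterministic.

If $z\in K$, Lemma 1(c) provides an index $k\le p/2$ outside $T$ with $\sqrt L\|z\|/10\le\|X_k^Tz\|\le\ell$. Hence
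$$K\subset\{z:\|z\|\le U\},\qquad U=10\ell/\sqrt L.\tag{8}$$

Condition on $\Gamma=X_S^TX_S$ and $X_{S^c}$. Assume that (8) holds and that Lemma 1(b) holds for this $S$. Both properties are determined by the conditioning. By rotation invariance, $X_S=O\Gamma^{1/2}$, where $O$ is conditionally uniform among $n\times sd$ matrices with orthonormal columns.

*Choice of the signal.* We choose $x$ as a function of $\Gamma$ only. The differentiability points of a norm are dense, and we pick them from fixed countable dense sets so that the choice is measurable.

For $k\in T$, take a differentiability point $x_k$ with $h_k(x_k)\ge\ell\|x_k\|/2$. Since $\langle g_k,x_k\rangle=h_k(x_k)$,
$$\|g_k\|\ge\ell/2,\qquad\|G_{k'k}g_k\|\ge\frac\ell{18n\phi}.\tag{9}$$
If $d\ge2$, take a differentiability point $x_{k'}$ of $h_{k'}$ almost orthogonal to $G_{k'k}g_k$. There is then a unit vector $b_k\in\mathbf R^d$ with
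$$b_k\perp x_{k'},\qquad|b_k^TG_{k'k}g_k|\ge\frac{\ell}{20n\phi}.$$
If $d=1$, take $x_{k'}=b_k=1$ and drop the orthogonality. Rescale so that $h_j(x_j)=1$ for all $j\in S$, which leaves $g$ unchanged. Regard $b_k$ as a vector in $\mathbf R^{sd}$ supported on group $k'$.

Multiply the vectors $x_j$ by independent random signs. Each $g_j$ changes by the same sign as $x_j$. Given all other signs, at least one of the two signs of $x_k$ makes $|b_k^TGg|\ge|b_k^TG_{k'k}g_k|$. By averaging, we can fix the signs and a set $T_1\subset T$ with $|T_1|\ge s/4$ such that, after changing the signs of the $b_k$ if necessary,
$$b_k^TGg\ge\frac\ell{20n\phi},\qquad k\in T_1.\tag{10}$$

*A bias in many pairs.* For $k\in T_1$, use the construction preceding Lemma 3 with $b=b_k$ and
$$t=\delta\sigma\sqrt n\,A/U,\qquad\delta=10^{-3}.$$
From (8), (10) and $\omega\le(n\phi)^{-1/2}$,
$$\omega t\ge\rho:=\frac{\delta\sigma\sqrt L}{200\sqrt n\,\phi},\qquad\frac{\sqrt n\,A}U\ge\frac1{200}\sqrt{\frac L\phi}.\tag{11}$$
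Call $k$ *good* if $K_0$ is empty or $\sup_\lambda\langle e,w_\lambda\rangle<A$.

Condition further on the restriction of the map $v\mapsto X_Sv$ to $b^\perp$. This determines $W$. It also determines the projection $P_Wa$, because $\langle a,X_Sv\rangle=\langle g,v\rangle$. Hence it determines $K_0$.

The vector $e$ is the image under $O$ of the unit vector $\Gamma^{-1/2}b/\omega$, which is orthogonal to $\Gamma^{1/2}b^\perp$. So $e$ is conditionally uniform on the unit sphere of $W^\perp$. This space has dimension $N=n-sd+1$, and $N-3\ge n/4$.

If $K_0$ is nonempty, write $K_0=P_Wa+K_1$, where $K_1\subset W^\perp$ lies in the ball of radius $U$. Then $w_\lambda-P_Wa$ is the projection of $(P_{W^\perp}\epsilon+te)/\lambda$ onto $K_1$. Lemma 2 and Markov's inequality give
$$\mathbf P(k\text{ is not good})\le\frac{2U(3+t/\sigma)}{\sqrt n\,A}\le1200\sqrt{\phi/L}+2\delta\le3\delta,$$
since $L$ is large.

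Let $\mathcal G$ be the event that at least half of $T_1$ is good. It fails with probability at most $6\delta$. By Markov's inequality again, the designs under consideration for which $\mathbf P_\epsilon(\mathcal G^c)\ge0.1$ have probability at most $0.06$. Thus, with probability at least $0.93$, the design satisfies Lemma 1 and $\mathbf P_\epsilon(\mathcal G)>0.9$. Fix such a design.

*Rescaling does not remove the bias.* Let $d\ge2$ and fix $\epsilon\in\mathcal G$. We claim that
$$\liminf_{M\to\infty}\mathcal E_h^{\rm NG}(Mx)\ge s\rho^2/16^3.\tag{12}$$
It suffices to consider sequences $(M,\lambda,\widehat\beta,\alpha)$ with $M\to\infty$ along which the rescaled error has a finite limit. For $j\in S$ we then have $\alpha_j\widehat\beta_j/M\to x_j$. Hence the directions converge as Lemma 3 requires, and $\theta_j=h_j(\widehat\beta_j)/M$ satisfies $\alpha_j\theta_j\to1$.

With $u$ as in (7),
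$$h(\widehat\beta)=\langle u,X\widehat\beta\rangle\le\langle u,Y\rangle\le h(Mx)+U\|\epsilon\| .$$
Thus $\sum_{j\in S}\theta_j\le s+o(1)$. Pass to a subsequence on which all $\theta_j$ converge. At most $s/16$ of the limits exceed $16$, while at least $s/8$ indices are good. Consequently at least $s/16$ good indices $k$ have $\liminf\alpha_{k'}\ge1/16$. For each of them, $b_k\perp x_{k'}$, Lemma 3 and (11) give
$$\|\alpha_{k'}\widehat\beta_{k'}-Mx_{k'}\|\ge\alpha_{k'}|\langle b_k,\Delta_S\rangle|\ge\rho/16-o(1).$$
Summing the squares proves (12).

For $d=1$ we take $\alpha\equiv1$ and use $\|\Delta_{k'}\|\ge|\langle b_k,\Delta_S\rangle|$. This proves (12) for $\mathcal E_h$.

Since $\mathbf P_\epsilon(\mathcal G)>0.9$, Fatou's lemma shows that half of the bound in (12) holds with probability at least $0.9$ for all large $M$. By the definition of $\rho$, this proves Theorem 1. Q.E.D.

The matrices $\Psi=(1-r)I+r\mathbf 1\mathbf 1^T$ with $0\le r\le1/2$ give every $\Lambda\in[1,(d+1)/2]$. Raising $\Lambda$ further to $d$ changes $L$ by at most a factor of two. Proposition 1 and Theorem 1 therefore match for all $1\le\Lambda\le d$.

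**Corollary 1 (The product rate)** *Let $s\ge2$ and $p$ be even, and assume (2) with $\phi=1/8$. For every fixed separable norm $h$, there are a standardized design with $\phi_{\min}(512sd+1)\ge1/8$ and a vector $\beta$ with $s$ nonzero groups such that, with probability at least $0.9$,*
$$\mathcal E_h(\beta)\ge c\,\sigma^2\,\frac{sd\log m}n .$$
*If $d\ge2$, the same holds for $\mathcal E_h^{\rm NG}$.*

**Proof:** Apply Theorem 1 with $\Psi=(I+\mathbf 1\mathbf 1^T)/2$. Since $d\le n\le\sqrt p$, we have $L\ge\frac12d\log p\ge\frac13d\log m$. Q.E.D.

**Remark 2** *The ordinary Lasso attains this rate, by Proposition 1 with groups of size one and sparsity $sd$. Least squares over all sets of $s$ groups does better. Its fitted error is at most twice the largest projection of $\epsilon$ on the span of $2s$ groups, so its squared $\ell_2$-error under Assumption 1 is $O_P(\sigma^2s(d+\log p)/(n\phi))$. Suppose that $\sigma$ is fixed, $d\to\infty$, and $n/(sd\log p)$ stays bounded in Corollary 1. Then exhaustive search is consistent, while the estimators of Definition 1 are not. The condition $sd\log m/n\to0$ in Remark 2 of Liu and Zhang (2009) is necessary in this sense.*

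## 4 Applications of the Main Result

### 4.1 Group Nonnegative Garrote

The group garrote multiplies each $\widehat\beta_j^\lambda$ by $\alpha_j$, where $\alpha\ge0$ minimizes
$$\Big\|Y-\sum_j\alpha_jX_j\widehat\beta_j^\lambda\Big\|^2+\gamma\sum_j\alpha_j$$
(Yuan and Lin, 2006; Liu and Zhang, 2009). On an orthonormal design the group Lasso shrinks each least squares block toward zero, and rescaling can undo this. With correlated groups it also rotates the blocks. The next result measures the cost when the signal is strong and selection is easy.

**Corollary 2 (Garrote versus refitting)** *Let $d\ge2$, take $X$, $h$ and $x$ as in Theorem 1, and let $\beta=Mx$. For all sufficiently large $M$, with probability at least $0.8$ both of the following hold.*

*(a) For every $\lambda$ and $\gamma$, the garrote has squared error at least $c\sigma^2s(d+\Lambda\log p)/(n\phi^2)$.*

*(b) Least squares on the $s$ largest groups of the estimator in Proposition 1 has squared error at most $20\sigma^2sd/(n\phi)$.*

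**Proof:** Part (a) fails with probability at most $0.1$, by Theorem 1. The bound in Proposition 1 does not depend on $M$. So for large $M$ the $s$ largest groups form $S$, except with probability $1/p$. Least squares on $S$ has mean squared error $\sigma^2\operatorname{tr}G\le\sigma^2sd/(n\phi)$. By Markov's inequality, it exceeds the bound in (b) with probability at most $0.05$. Q.E.D.

The ratio of the two bounds is of order $(1+\Lambda\log p/d)/\phi$. It is unbounded already for $s=d=2$, $\Psi=I$ and $\phi=1/8$, where $\Sigma$ has condition number $7$. There the refit is $\sqrt n$-consistent, and the garrote has squared error at least $c\sigma^2\log p/n$.

For $d=1$ and large $M$, the refit in (b) has the same signs on $S$ as the initial estimate, so it is itself a nonnegative rescaling. The restriction $d\ge2$ in the garrote part of Theorem 1 is therefore necessary.

### 4.2 Norms That Depend on the Entire Design

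Theorem 1 uses the independence of $h$ from the orientation of the pairs. Lemma 3 does not, and it yields a bound for arbitrary norms on a single fixed design.

**Theorem 2** *Let $s\ge2$ be even, assume (2), and fix a paired design satisfying (a)–(d) of Lemma 1. For every separable norm $h$ and every $\lambda>0$, both allowed to depend on $X$, there is a vector $\beta$ with $s$ nonzero groups for which the following hold with probability at least $0.4$.*

*(a) Every solution of (1) satisfies*
$$\|\widehat\beta^\lambda-\beta\|^2\ge c\,\frac{\widehat\sigma^2sL}{n\phi^2},\qquad\text{where }\widehat\sigma^2=\frac{\|Y-X\widehat\beta^\lambda\|^2}n .$$

*(b) Every solution with at most $n$ nonzero groups satisfies*
$$\|\widehat\beta^\lambda-\beta\|^2\ge c\,\sigma^2\min\Big\{\frac{sL}{n\phi^2},\ \frac1{\Lambda(d+\log p)}\Big\}.$$

**Proof:** Define $T$, $S$, $\ell$ and $U$ as before, so that (8) holds. Choose $x_k$ for $k\in T$ as in (9), and take any differentiability points $x_{k'}$. Then $\|g\|^2\ge s\ell^2/8$. Averaging over signs and using Lemma 1(b), we can arrange that
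$$g^TGg\ge\sum_{j\in S}g_j^TG_{jj}g_j\ge\frac{\|g\|^2}{5n\phi}.$$

Take $b=g/\|g\|$ and $t=0$. Now $A>0$ and $a\perp W$, so $K_0=K\cap W^\perp$ is symmetric about zero. Hence $w_\lambda$ is an odd function of $\epsilon$, and $\langle e,w_\lambda\rangle\le0$ with probability at least $1/2$.

Fix such an $\epsilon$. Along any sequence of solutions with $M\to\infty$ and bounded error, the directions converge, and (6) gives
$$\liminf\|\Delta\|\ge\lambda\omega A=\lambda\,b^TGg\ge\frac{\lambda\ell\sqrt{s/8}}{5n\phi}.$$
By Fatou's lemma, for $\beta=Mx$ with $M$ large, all solutions satisfy $\|\Delta\|\ge\lambda\ell\sqrt s/(20n\phi)$ with probability at least $0.45$. By (7) and (8), $\widehat\sigma\sqrt n\le\lambda U=10\lambda\ell/\sqrt L$. This proves (a).

With probability at least $0.95$ we also have $\|\epsilon\|\ge3\sigma\sqrt n/4$. If $\widehat\sigma\ge\sigma/2$, then (b) follows from (a). Otherwise $\|X\Delta\|\ge\sigma\sqrt n/4$. Since $\Delta$ has at most $n+s\le2n$ nonzero groups, Lemma 1(d) gives the second term in the minimum. Q.E.D.

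By (a), a design-dependent separable norm can beat the rate of Theorem 1 only by nearly interpolating the data. The solutions in (b) are the kind analyzed by Liu and Zhang (2009, Lemma 1). For them the full lower bound holds once $n\ge\Lambda(d+\log p)\,sL/\phi^2$.

**Remark 3** *The constants have not been optimized, and the signal strength $M$ is not quantified. By scaling, one may equivalently keep $\beta$ fixed and let $\sigma$ tend to zero. The results do not cover nonconvex or nonseparable penalties, or norms estimated from $Y$. We leave open whether the garrote bound holds for norms that depend on the entire design.*
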